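# Dynamical Universality and Extensive Memory in Clocked Memristor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Memristor networks are attractive as hardware reservoirs, but simulations indicate that their memory hardly grows with their size, and existing designs restore this growth with inductors. We show that a periodic bias can replace the inductors and can also select the dynamics of the circuit at will. We study fixed networks of identical, noise-free, volatile memristors in the standard linear model, kept away from their resistance limits and read once per clock period. Suppose that the graph has no bridges, has $d\ge2$ independent cycles, and carries a voltage and a current source on each edge. Then the network can emulate every smooth $d$-dimensional system with an additive input, to any accuracy on compact sets, if and only if $R_{\rm off}>2R_{\rm on}$, the graph is 2-connected, and the device nonlinearities do not cancel identically. For networks of antiparallel pairs, constant voltages and one scalar waveform suffice, and this extends to general first-order devices with a nondegenerate fold. For bounded Lipschitz inputs, universal networks reproduce every contracting reservoir of dimension at most $d$ for all time, and they recall all degree-$n$ products of the input up to delays of order $d^{1/n}$. The price is small signals and devices much faster than the input. For a modular design both costs are polynomial in the size.

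## I. Introduction

Reservoir computing drives a dynamical system with a time series and trains only a linear readout of its state [1,2]. Memristors supply nonlinearity and memory in a single nanoscale element, which makes large memristor networks natural candidates for reservoirs. Their value depends on whether a larger network can compute more.

Sheldon, Kolchinsky and Caravelli [3] made this question precise through the total linear and nonlinear memory. In their simulations a lattice of memristors had about the same total quadratic memory as a single pair. They obtained extensive scaling by placing a bank of LRC resonators in front of the memristors. They proved fading memory under weak driving and left open whether strongly driven networks can be useful reservoirs. Later analysis also turns to inductors for extensive memory, and gives Lyapunov functions for purely memristive circuits [4]. These findings suggest that memristor networks are a narrow class of dynamical systems.

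In this paper we show that, once a periodic bias is allowed, the class is as wide as its dimension permits. We determine exactly which networks can emulate every system on their cycle space, when they are sampled once per period and no device saturates. The graph and the devices stay fixed, and the bias depends on neither the input nor the state. The triangular lattice simulated in [3] meets the conditions once current sources are added.

Universality theorems are known for filter banks and echo state networks, where the system is chosen to fit the task [5,6], and for static functions computed by resistors, diodes and amplifiers [7]. We know of none for the dynamics of a fixed memristor network. Programming fixed hardware with a periodic signal has precedents in oscillator networks and delay systems [8,9]. Approximation of maps by controlled flows is studied in control theory and deep learning [10–12]. Our proofs also borrow the realization of finite Taylor expansions [13], semigroup arguments on Lie groups [14–16], and the oscillating controls of Agrachev and Sarychev [17]. The difficulty specific to the circuit is that its controls are bounded, its nonlinearity cannot be switched off, and the emulation must last indefinitely.

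The next section gives the definitions. We then state the classification, reduce the clock to one waveform, and draw the consequences for reservoirs. All proofs are in the supplemental material.

## Background

### Reservoir Computing

We consider reservoirs

$$\dot x=F(x)+Bu(t),\tag{1}$$

with $F$ smooth and $B$ a constant vector. The scalar input $u$ is *admissible* if $|u|\le1$ and $u$ is 1-Lipschitz. Any bounded Lipschitz input has this form in suitable units. A *readout* is an affine function of the state.

The reservoir is *contracting* at rate $\mu>0$ if $\langle\xi,DF(x)\xi\rangle\le-\mu\|\xi\|^2$ for all $x$ and $\xi$, in some fixed inner product. This implies fading memory. Stable linear systems, including LRC reservoirs, are contracting.

### Total Memory and Extensivity

For a stationary input, the capacity to approximate a target $z$ is $C[z]=1-\inf\langle(z-\hat z)^2\rangle/\langle z^2\rangle$, where $\hat z$ ranges over readouts. For clocked circuits we average over the sampling times, after transients. Following [3], the total memory of order $n$ is

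$$\tau^{(n)}_\epsilon=\operatorname{vol}\{\tau\in[0,\infty)^n:\ C[u(t-\tau_1)\cdots u(t-\tau_n)]>1-\epsilon\}.$$

It is *extensive* if it grows in proportion to the number of elements. This is the natural benchmark, since capacities for orthogonal targets sum to at most the number of outputs [18].

### Circuit Elements and Structure

Let $G$ be a directed multigraph with $N$ edges, each of which lies on a cycle. Cycles need not respect the edge directions. Let $\mathcal C\subset\mathbb R^N$ be the cycle space, $d$ its dimension, and $\Omega$ the orthogonal projector onto it. Products of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones.

Each edge holds a volatile memristor with state $\eta_e$, current $i_e$ and resistance $R_{\rm off}(1-\chi\eta_e)$, where $\chi=1-R_{\rm on}/R_{\rm off}\in(0,1)$. There is a voltage source $s_e$ in series and a current source $j_e$ in parallel. In units where $R_{\rm off}$ and the decay and activation constants equal one, the equations are [4,19]

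$$\dot\eta=-\eta+i,\qquad i-j\in\mathcal C,\qquad \Omega[(1-\chi\eta)i-s]=0.\tag{2}$$

For $j=0$ this is the network equation of [3]. The model has hard barriers at $\eta_e=0$ and $1$. We use only *interior* trajectories, which never touch them.

The component of $\eta$ orthogonal to $\mathcal C$ obeys $(I-\Omega)(\dot\eta+\eta-j)=0$. It forgets its initial value as $e^{-t}$ and does not depend on $s$. A voltage input therefore reaches only $d$ degrees of freedom. Their nonlinearity is described by

$$Q(y)=\Omega(y^2),\qquad y\in\mathcal C.$$

### Clocked Drives and Emulation

Fix input weights $v$ with $\Omega v\ne0$. For example, the input may enter on a single edge. A *clocked drive* is

$$s(t)=s_0(t)+\lambda v\,u(ht/T_c),\qquad j(t)=j_0(t),\tag{3}$$

where $s_0$ and $j_0$ are smooth, $T_c$-periodic and independent of $u$, and $\lambda$ is a gain. One clock period corresponds to a time $h>0$ of the input.

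Consider a system (1) on $\mathcal C$ and a closed ball $K\subset\mathcal C$. A drive *emulates* it on $K$ with accuracy $\varrho$ if $h\le\varrho$ and there are $\eta^0$ and $\delta>0$ with the following property. For every admissible $u$ and $x\in K$, the trajectory from $\eta^0+\delta x$ is interior for one period and ends at $\eta^0+\delta\Pi_u(x)$, where $\Pi_u(x)\in\mathcal C$ and

$$\big\|\Pi_u(x)-x-h[F(x)+Bu(0)]\big\|_{C^1(K)}\le\varrho h.\tag{4}$$

Each period thus performs one Euler step, with an error small compared with the step. The network is *universal* if such a drive exists for all $F$, $B$, $K$ and $\varrho>0$.

## Results

### Universal Memristor Networks

**Theorem 1. Classification of Universal Networks.** *A network (2) with $d\ge2$ is universal if and only if*

- *(a) $\chi>1/2$, that is, $R_{\rm off}>2R_{\rm on}$;*
- *(b) $G$ is 2-connected, meaning that any two edges lie on a common cycle;*
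- *(c) $Q$ is not identically zero.*

Condition (c) excludes only circuits whose response is exactly linear, such as those assembled from oppositely directed memristors in series. It holds whenever $G$ has an odd cycle or a directed cycle, because the signed indicator $y$ of such a cycle has $\langle y,Q(y)\rangle=\sum_e y_e\neq0$. The $17\times17$ triangular lattice of [3], with 800 edges and $\chi=0.8$, satisfies all three conditions with $d=512$.

The mechanism is visible in the variable $q=2\chi\eta-1$. Substituting $i=\dot\eta+\eta$ in the voltage law gives

$$\frac{d}{dt}\,\Omega\big(q-\tfrac12q^2\big)=\Omega\big(q^2-\mathbf 1+4\chi s\big).\tag{5}$$

At $q=0$ every device sits at the maximum of its static curve $V=i-\chi i^2$, and all $d$ cycle modes are neutral. This point, the onset of local activity [20], is interior exactly when $\chi>1/2$. Moving the bias away from it makes the modes grow or decay according to a symmetric matrix. Different displacements give matrices that do not commute, so a sequence of them can produce rotations. Interleaving these linear maps with $Q$ produces every Taylor coefficient.

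### A Single Clock Waveform

Theorem 1 allows separate waveforms on all edges. Far less is needed for a natural family of circuits. The *paired network* on a graph $G_0$ replaces each edge by two memristors in parallel, with opposite directions and each with its own voltage source.

For these circuits the device model can also be relaxed. We say that a smooth device $\dot\eta=f(\eta,i)$, $V=V(\eta,i)$ has a *fold* if it has a steady state with two properties. First, $\partial_\eta f<0$, $\partial_i f\ne0$ and $\partial_iV>0$ there. Second, the steady voltage, as a function of the current, has a nondegenerate critical point there.

**Theorem 2. Universality with One Waveform.** *Let $G_0$ be 2-connected with at least two independent cycles, and let $\chi>1/2$. For almost every $w\in\mathbb R^N$, the paired network on $G_0$ is universal using only drives with*

$$j_0=0,\qquad s_0(t)=b+w\,c(t),$$

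*where $b$ is a constant vector and $c$ is a scalar waveform. The same holds for identical devices of any type with a fold. In that case $\Pi_u$ takes values in $\mathbb R^N$, and (4) holds jointly in $(x,z)$ for initial states $\eta^0+\delta(x+z)$ with $x\in K$, $z\perp\mathcal C$ and $|z|\le1$.*

One may take $v=w$. The circuit is then driven as in [3], by one scalar signal through fixed weights, apart from constant offsets.

### Comparison with Echo State Networks

**Theorem 3. Reproduction of Contracting Reservoirs.** *Take a universal network from Theorem 1 or 2, a contracting reservoir (1) of dimension at most $d$, and $\epsilon>0$. There are a clocked drive, an open set of initial states and a vector readout $\hat x$ such that*

$$|\hat x(\eta(kT_c))-x(kh)|\le\epsilon\qquad\text{for all }k\ge0$$

*and all admissible inputs, where $x$ solves (1) from $x(0)=0$. For each input, trajectories from this open set converge to one another exponentially.*

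Every capacity of such a reservoir is therefore matched by the network up to an arbitrarily small loss.

The theorem covers echo state networks $\dot x=-\alpha x+\tanh(Wx+v'u)$ with $\|W\|<\alpha$ and at most $d-1$ neurons. To see this, replace $u$ by an extra variable obeying $\dot x_0=\Lambda(u-x_0)$. The new system has the form (1), and it is contracting when $x_0$ is given a large weight in the norm. Its neurons differ from the original ones by $O(1/\Lambda)$.

The feasibility condition of [3] is $\|s\|_2\le(1-\chi)^2/\chi$. The bias at the fold is $1/(4\chi)$ on each edge, which exceeds this bound. Theorem 3 thus gives useful reservoirs with local fading memory in the strongly driven regime.

### Extensive Memory without Inductors

**Theorem 4. Memory of Every Order.** *Fix $\chi>1/2$, an order $n$ and $\epsilon>0$. There is a constant $C$ such that the following hold for all $T\ge1$.*

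*(i) Every universal network from Theorem 1 or 2 with $d\ge CT^n$ has a drive and an initial state for which every product of at most $n$ inputs, with delays in $[0,T]$, is given by a readout with error at most $\epsilon$. This holds for every admissible input at all sufficiently late samples.*

*(ii) The same recall is achieved by at most $CT^n$ memristors, arranged in disjoint copies of one sub-circuit with voltage and current sources. The sub-circuit and the clock period do not depend on $T$. The readout weights and the number of periods per unit of input time are at most $CT^C$.*

Suppose that the input is stationary and admissible, and that its degree-$n$ products have mean square bounded below whenever the delays are well separated. This holds, for instance, for a nonzero input whose distant values become independent. For large $T$ such delays fill at least half of $[0,T]^n$. Applying Theorem 4 with a small enough error gives

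$$\tau^{(n)}_\epsilon\ge c\,d$$

for all large $d$, with $c>0$ independent of the graph. If every node has degree at least three, then $d\ge N/3$. The total memory of each order can therefore be made extensive with memristors and sources alone.

### Sustained Chaos

Transient chaos has been observed under strong constant driving [21], and [3] raises the possibility that it recurs under a time-varying drive.

**Theorem 5. Strange Attractors.** *Every network with $d\ge2$ satisfying (a)–(c) has periodic sources for which the period map has a hyperbolic strange attractor made of interior trajectories.*

## Discussion

A clocked memristor network that meets three simple conditions can reproduce any contracting reservoir that fits in its cycle space. The dimension $d$ cannot be increased, since the input reaches no other coordinates. The limited memory found in [3] therefore reflects how the network was driven, and is not imposed by its elements or its graph.

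The clock is essential for universality. With constant sources, on the attracting plane where $\dot q\in\mathcal C$, eqn. (5) gives

$$\frac d{dt}\sum_e\Big[\tfrac13q_e^3+(4\chi s_e-1)q_e\Big]=\sum_e(1-q_e)\dot q_e^2.$$

This is a Lyapunov function of the kind found in [4,21], and it rules out sustained oscillations.

Our results have several limits. The threshold $\chi=1/2$ concerns interior trajectories only. The waveforms are shown to exist but are not given in closed form. Polynomial costs are proved only for the modular design, and the exponents are large. Internal noise and device mismatch are not treated. The natural next step is to search numerically for short waveforms that tolerate both.

## Supplemental Material

### I. Motion near a Reference Trajectory

For $p\in\mathbb R^N$ let $L_p$ be the symmetric operator $y\mapsto\Omega(py)$ on $\mathcal C$. Then $L_{\mathbf 1}=I$ and $DQ(y)=2L_y$. Interior states satisfy $-1<q_e<2\chi-1<1$.

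Let $q=p(t)$ be an interior trajectory. Keep $j$ fixed and add $\sigma/(4\chi)$ to $s$. A trajectory starting in $p(0)+\mathcal C$ has the form $p+y$ with $y\in\mathcal C$. Define its relative flux by

$$\psi=(I-L_p)y-\tfrac12Q(y).$$

Subtracting two copies of (5) gives

$$\dot\psi=2(y-\psi)+\Omega\sigma=:X_{p(t)}(\psi)+\Omega\sigma.\tag{6}$$

Put $M_p=(I-L_p)^{-1}$. Solving for $y$ near zero shows that $X_p(\psi)=A_p\psi+Q_p(\psi)+O(|\psi|^3)$, where

$$A_p=2(M_p-I),\qquad Q_p(\psi)=M_pQ(M_p\psi).\tag{7}$$

*Proof of necessity in Theorem 1.* Take $u=0$. If $\chi\le1/2$, every interior trajectory has all $p_e<0$. Then $A_p$ is symmetric and negative definite, so the linearized flow strictly shrinks $|\psi|$. At a fixed point of $\Pi_0$, the derivative therefore has spectral radius below one. Now suppose that (4) holds for $F(x)=x$ on the unit ball with $\varrho=1/2$. Then $\Pi_0(x)=x+h(x+E(x))$ with $|E|,\|DE\|\le1/2$. The contraction $-E$ has a fixed point, which is also fixed by $\Pi_0$. There every eigenvalue of $D\Pi_0$ has real part at least $1+h/2$, a contradiction.

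For the other conditions, choose $F$ whose Jacobians on $K$ span all matrices. For small $\varrho$ the matrices $(D\Pi_0(x)-I)/h$ must also span. If (b) fails, the cycle space of one block of $G$ is a proper nonzero subspace preserved by every $L_p$, and hence by every $D\Pi_0(x)$. If (c) fails, (6) is linear and $D\Pi_0$ is constant. Both contradict spanning. ∎

### II. Generating All Matrices

We identify an edge $e$ with its unit vector and put $a_e=\Omega e$. These vectors are nonzero and span $\mathcal C$. They satisfy $L_e=a_ea_e^T$ and $\langle a_e,a_f\rangle=\Omega_{ef}$.

**Lemma 1.** *If (b) holds, the matrices $a_ea_e^T$ generate the Lie algebra $\mathfrak{gl}(\mathcal C)$.*

*Proof.* Let $\mathfrak g$ be the algebra they generate. Among subspaces spanned by some of the $a_e$, let $U$ be maximal with the property that $\mathfrak g$ contains all $xy^T$ with $x,y\in U$. Clearly $U\neq0$. Suppose that $U\ne\mathcal C$.

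There are edges with $a_e\in U$, $a_f\notin U$ and $\Omega_{ef}\ne0$. Otherwise $\Omega$ would be block diagonal for these two classes of edges. Restricting a cycle that meets both classes to one class would then give a nonzero circulation on a proper part of a cycle, which is impossible.

Write $a_f=x+y$ with $x\in U$ and $y\perp U$, both nonzero. The orthogonal projector onto $U$ lies in $\mathfrak g$. Under its adjoint action, $a_fa_f^T$ has the eigencomponents $xy^T$, $yx^T$ and $xx^T+yy^T$, so each lies in $\mathfrak g$. Together with the matrices on $U$, these generate all matrices on $U+\mathbb Ra_f$. This contradicts maximality. ∎

### III. Exact Control of Taylor Coefficients

Let $d\ge2$ and let $\mathcal P\subset\mathbb R^N$ be a subspace containing $\mathbf 1$. Consider any smooth family $X_p(\psi)=A_p\psi+Q_p(\psi)+O(|\psi|^3)$ on $\mathcal C$, with $Q_p$ quadratic and $p$ in a closed ball about $0$ in $\mathcal P$. Assume the following.

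- (H1) $A_p=2L_p+O(|p|^2)$, and the $L_p$ generate $\mathfrak{gl}(\mathcal C)$.
- (H2) $Q_0=Q\ne0$. For $p=\theta\mathbf 1$, $A_p$ is a multiple of $I$ and $Q_p$ is a multiple of $Q$.
- (H3) Some $Q_p$ has nonzero divergence.

A control $p(t)$ on a finite interval determines two objects. Its *$k$-jet* $f$ is the Taylor polynomial of degree $k$, at $0$, of the final map of $\dot\psi=X_{p(t)}(\psi)$. Its *response* $r$ is the final value of the solution of $\dot r=A_{p(t)}r+\Omega v$ with $r(0)=0$.

**Lemma 2.** *Fix $k\ge2$ and $B\in\mathcal C$. There is a time $T_c$ such that every $k$-jet fixing $0$ and close enough to the identity is produced, with response exactly $B$, by a smooth control on $[0,T_c]$ that vanishes near both ends.*

*Proof.* Pairs $(f,r)$ with $f(0)=0$ and $\det Df(0)>0$ form a connected Lie group $\mathcal J_k$, with product

$$(g,r')(f,r)=(g\circ f,\ Dg(0)r+r').$$

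Concatenating controls multiplies their pairs. A constant control gives $\exp(t\xi_p)$ with $\xi_p=(X_p,\Omega v)$. Piecewise constant controls thus give a semigroup $\mathcal S_k\subset\mathcal J_k$.

We use two standard facts. The first is Krener's theorem [14]: if the $\xi_p$ generate the Lie algebra of an $n$-dimensional group, then some map $(t_1,\dots,t_n)\mapsto\exp(t_n\xi_{p_n})\cdots\exp(t_1\xi_{p_1})$ is a local diffeomorphism at a point with all $t_i>0$.

The second concerns the space $V_m$ of homogeneous vector fields of degree $m\ge2$. By Pieri's rule [22], it is the sum of two inequivalent irreducible $\mathfrak{gl}(\mathcal C)$-modules: the divergence-free fields and the radial fields $\varphi(x)x$. A submodule containing a nonradial field and a field of nonzero divergence is therefore all of $V_m$. For $m\ge3$ the brackets

$$[x_1^2\partial_1,x_1^{m-1}\partial_2]=(m-1)x_1^m\partial_2,\qquad [x_2^2\partial_1,x_1^{m-1}\partial_1]=(m-1)x_1^{m-2}x_2^2\partial_1$$

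are fields of these two kinds. Hence $[V_2,V_{m-1}]=V_m$.

*Step 1: the $\xi_p$ generate the Lie algebra.* Let $\mathfrak h$ be the algebra they generate, and first take $k=2$. The elements with no linear part form an abelian ideal $W=V_2\oplus\mathcal C$. By (H1), $\mathfrak h$ projects onto $\mathfrak{gl}(\mathcal C)$, so $\mathfrak h\cap W$ is a submodule. It contains $\xi_0=(Q,\Omega v)$. The identity matrix acts with opposite signs on the two summands, so $\mathfrak h$ contains $(Q,0)$ and all of $0\oplus\mathcal C$.

By (H2), $\mathfrak h$ then contains the Euler field $x\mapsto x$. Bracketing it with $\xi_p$ shows that every $(Q_p,0)$ lies in $\mathfrak h$. The field $Q$ is nonradial, because its Jacobian is symmetric, while that of a nonzero radial quadratic field is not. With (H3) this gives $V_2\subset\mathfrak h$. The case $k>2$ follows by induction from $[V_2,V_{k-1}]=V_k$. In particular, $\mathcal S_k$ has nonempty interior.

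*Step 2: linear parts.* The image of $\mathcal S_k$ in $GL^+(\mathcal C)$ has nonempty interior. Its closure contains $\exp(L_p)=\lim_{\theta\downarrow0}\exp(A_{\theta p}/2\theta)$ for every $p\in\mathcal P$, so the image is dense by (H1). A dense semigroup containing a nonempty open set $O$ is the whole group, since it meets $O^{-1}g$ for every $g$.

*Step 3: a lifting criterion.* Let $W$ be a normal vector subgroup of $\mathcal J_k$, and suppose that $\mathcal S_k$ maps onto $\mathcal J_k/W$. Put $\Sigma=\mathcal S_k\cap W$. Multiplying an interior point of $\mathcal S_k$ by an element over its inverse shows that $\Sigma$ contains a nonempty open subset $O$ of $W$.

Suppose that no nonzero linear functional is nonnegative on $\Sigma$. Then the convex cone generated by $\Sigma$ is $W$, so $-O$ contains a positive rational combination of elements of $\Sigma$. Clearing denominators shows that $0$ is interior to $\Sigma$. Hence $\Sigma=W$ and $\mathcal S_k=\mathcal J_k$.

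*Step 4: $\mathcal S_2=\mathcal J_2$.* Take $W=V_2\oplus\mathcal C$, and let $\ell$ be a linear functional with $\ell\ge0$ on $\Sigma$. For a rotation $g$, choose $s,s'\in\mathcal S_2$ over $g$ and $g^{-1}$. For $z\in\Sigma$, the element $sz^ns'$ lies in $\Sigma$ and equals $n\,g\cdot z+ss'$ in additive notation. Letting $n\to\infty$ gives $\ell(g\cdot z)\ge0$.

The average of $g\cdot z$ over rotations is zero. Indeed, a constant or quadratic field $Y$ is even. If it is rotation invariant, the half-turn in a plane containing $x$ and $Y(x)$ gives $Y(x)=-Y(x)$. Thus the continuous nonnegative function $\ell(g\cdot z)$ has mean zero, and so $\ell(z)=0$. Since $\Sigma$ has interior, $\ell=0$, and Step 3 applies.

*Step 5: $\mathcal S_k=\mathcal J_k$ for $k\ge3$.* Proceed by induction with $W=V_k$, and again let $\ell\ge0$ on $\Sigma$. For $a\in V_2$ and $b\in V_{k-1}$, choose $s_{\pm a},s_{\pm b}\in\mathcal S_k$ equal to $\exp(\pm a),\exp(\pm b)$ modulo $V_k$. Since $V_k$ commutes with these elements,

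$$s_a^ns_b^ns_{-a}^ns_{-b}^n=n^2[a,b]+O(n)\in\Sigma.$$

Thus $\ell([a,b])\ge0$, and replacing $a$ by $-a$ gives equality. These brackets span $V_k$, so $\ell=0$ and Step 3 applies.

*Step 6: a common period and smooth controls.* Adjoin elapsed time, so that the generators become $(\xi_p,1)$ on $\mathcal J_k\times\mathbb R$. By Step 1 the algebra they generate contains $([\xi,\xi'],0)$ for all $\xi,\xi'$ in the Lie algebra of $\mathcal J_k$. The element $\xi_0$ has no linear part, so it is a bracket with the Euler field. Hence the algebra contains $(0,1)$ and is everything.

Krener's theorem now gives a family of controls, parametrized by durations, on which the pair and the total time form a local diffeomorphism. Since $\mathcal S_k=\mathcal J_k$, we can append one fixed control so that the image is a neighborhood of $((\mathrm{id},B),T_c)$ for some $T_c$.

Replace the jumps by short smooth ramps, and ramp to zero at the ends, keeping the total duration. The resulting map of the durations is continuous and uniformly close to the original. By invariance of the Brouwer degree it still covers a smaller neighborhood. ∎

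### IV. From Taylor Coefficients to Emulation

**Lemma 3.** *Assume (H1)–(H3). Fix $B$, a ball $K$, and a bounded set of polynomial fields $F$ of degree at most $k$, where $k\ge1$. There is a period $T_c$ with the following property. For every small $\delta$ and every such $F$, put $h=\delta^k$. There are a control $p$ and a smooth forcing $\sigma_0$, both vanishing near the ends, such that the period map of*

$$\dot\psi=X_{p(t)}(\psi)+\sigma_0(t)+\delta h\,\Omega v\,u(ht/T_c)$$

*is $x+h[F(x)+Bu(0)+O(\delta)]$ in the coordinate $x=\psi/\delta$. The error bound holds in $C^2(K)$, uniformly in $F$ and admissible $u$.*

*Proof.* The polynomial $f(\psi)=\psi+\delta h[F(\psi/\delta)-F(0)]$ has coefficients within $O(\delta)$ of those of the identity. By Lemma 2 it is the $(k+1)$-jet of a control with response $B$. The controls are uniformly bounded and $T_c$ is fixed, so all derivatives of the flows in $\psi$ are uniformly bounded near zero. Without forcing, the period map is $f(\psi)+O(|\psi|^{k+2})$. In the coordinate $x$ this is $x+h[F(x)-F(0)+O(\delta)]$, in $C^2(K)$.

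Let $\Phi$ be the fundamental matrix of $A_{p(t)}$, and let $\omega$ be a bump function of integral one on $(0,T_c)$. Take $\sigma_0=\delta h\,\omega(t)\Phi(t)F(0)$. The total forcing $\sigma$ is $O(\delta h)$ and the trajectories are $O(\delta)$. The forcing therefore moves the endpoint by

$$\int_0^{T_c}\Phi(T_c)\Phi(t)^{-1}\sigma(t)\,dt+O(\delta^2h)=\delta h\,[F(0)+Bu(0)+O(\delta)].$$

Here we used $\Phi(T_c)=I+O(h)$, $u(ht/T_c)=u(0)+O(h)$, and the value of the response. The derivatives of this displacement with respect to the initial $\psi$ are $O(\delta h)$, which gives the derivative bounds in $x$. ∎

*Proof of sufficiency in Theorem 1.* Take $\mathcal P=\mathbb R^N$ and the family (7). By (a), small values of $p$ are interior states. Every smooth path $p(t)$ of such states is a trajectory of (2): take $j_0$ and $s_0$ to be the device currents and voltages along it.

Lemma 1 gives (H1), and (c) with (7) gives (H2). For (H3), choose $y\in\mathcal C$ with $L_y\ne0$ and put $p=\theta y$. At $\psi=M_p^{-1}y$,

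$$\operatorname{div}Q_p=2\operatorname{tr}(M_p^2L_y)=2\operatorname{tr}L_y+4\theta\operatorname{tr}L_y^2+O(\theta^2).$$

Since $L_y$ is symmetric and nonzero, this does not vanish for all small $\theta$.

Approximate $F$ in $C^1(K)$ by a polynomial, and apply Lemma 3 on a larger ball. At sampling times $p=0$, so the flux coordinate $\psi/\delta$ is related to $x=y/\delta$ by $\psi/\delta=x-\frac\delta2Q(x)$. Conjugating by this map changes the period map by $O(\delta h)$ in $C^1$. Thus (4) holds for the polynomial with $\varrho=O(\delta)$, in the coordinates $\eta=(\mathbf 1+\delta x)/(2\chi)$. ∎

### V. Paired Networks

Let $G_0$ have edge set $E$, cycle space $\mathcal C_0$ of dimension $d_0\ge2$, and projector $\Omega_0$. In this section $a_e=\Omega_0e$. Write the values on the two members of pair $e$ as $g_e\pm r_e$. Then $\mathcal C=\mathbb R^E\oplus\mathcal C_0$, and in particular $\mathbf 1\in\mathcal C$. The product $y\circ y'=\Omega(yy')$ on $\mathcal C$ is

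$$(g,r)\circ(g',r')=\big(gg'+rr',\ \Omega_0(gr'+g'r)\big).$$

**Lemma 4.** *The $L_p$ with $p\in\mathcal C$ generate $\mathfrak{gl}(\mathcal C)$. Almost every element of $\mathcal C$ generates the algebra $(\mathcal C,\circ)$.*

*Proof.* In block form,

$$L_{(e,0)}=ee^T\oplus a_ea_e^T,\qquad L_{(0,r)}=\sum_fr_f\,(fa_f^T+a_ff^T),$$

where the second operator is off-diagonal. The matrices $ee^T$ commute, so by Lemma 1 the generated Lie algebra contains $0\oplus\mathfrak{sl}(\mathcal C_0)$. It therefore contains $ee^T\oplus\nu I$, where $\nu=|a_e|^2/d_0$. Since $G_0$ has no loops, $0<\nu<1/2$.

The adjoint action of this matrix has eigenvalue $\delta_{ef}-\nu$ on $fa_f^T$ and the opposite eigenvalue on $a_ff^T$. These four values are distinct. Taking $r_e\neq0$, we extract $ea_e^T$ and $a_ee^T$ from $L_{(0,r)}$. Brackets with $\mathfrak{sl}(\mathcal C_0)$ then give both off-diagonal blocks in full, and these generate $\mathfrak{sl}(\mathcal C)$. Adding $L_{\mathbf 1}=I$ proves the first claim.

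Elements that fail to generate $(\mathcal C,\circ)$ form an algebraic set, so it suffices to find one generator. Take $g_0$ with distinct nonzero entries and $r_0\ne0$. Suppose that the subalgebra $\mathcal A_\theta$ generated by $(g_0,\theta r_0)$ is proper for all $\theta\neq0$. Along a sequence $\theta\to0$ these subspaces converge to a proper subalgebra containing $(g_0,0)$. By Vandermonde's determinant the limit contains $\mathbb R^E\oplus0$. Its component in $\mathcal C_0$ is invariant under all $a_ea_e^T$, and so is zero by Lemma 1.

Thus $\mathcal A_\theta$ is the graph of a nonzero linear map $S_\theta:\mathbb R^E\to\mathcal C_0$ with $S_\theta\to0$. Let $S\ne0$ be a limit point of $S_\theta/\|S_\theta\|$. Closure under the product gives

$$S(gg')=\Omega_0(g\,Sg'+g'Sg).$$

Setting $g=g'=e$ shows that $Se=m_ea_e$ for a scalar $m_e$. Setting $g=e$ and $g'=f\ne e$ gives $\langle a_e,a_f\rangle(m_fa_e+m_ea_f)=0$. By Lemma 1 the line through $a_e$ is not invariant under all $a_fa_f^T$, so some $a_f$ is neither parallel nor orthogonal to $a_e$. Hence every $m_e=0$, a contradiction. ∎

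*Proof of Theorem 2.* We first treat the model equation

$$Y'=Q(Y)+\phi(t),\qquad Y\in\mathcal C.\tag{8}$$

With $Y=p+\psi$ and $\phi=p'-Q(p)+\sigma$, it becomes $\psi'=2L_p\psi+Q(\psi)+\sigma$. Take $\mathcal P=\mathcal C$. Lemma 4 gives (H1), (H2) is immediate, and (H3) holds because $\operatorname{div}Q(\mathbf 1)=2d$. By Lemma 3, (8) satisfies (4) with accuracy $\varrho/2$ for some smooth forcing plus an input term.

Fix $h$, $\delta$ and the input term. It remains to approximate this period map in $C^1$, uniformly in $u$, first with one waveform and then with the circuit.

*One waveform.* We adapt the method of [17]. For a subspace $U$, say that a forcing is of type $U$ if it is a constant vector plus a smooth $U$-valued function. Let $a\in U$. A forcing of type $U+\mathbb RQ(a)$ can be written $b+g(t)+\nu(t)Q(a)$ with $g(t)\in U$. By changing $b$ we may assume that $\nu>0$.

Put $\rho_n=\sqrt{2\nu}\sin(2\pi nt/T_c)$ and use instead the forcing $b+g+\rho_n'a$, which is of type $U$. Then $\tilde Y=Y-\rho_na$ agrees with $Y$ at both ends. Apart from the input term, it solves

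$$\tilde Y'=Q(\tilde Y)+2\rho_nL_a\tilde Y+\rho_n^2Q(a)+b+g.$$

The functions $\rho_n$ and $\rho_n^2-\nu$ are bounded and have primitives of size $O(1/n)$. Apply integration by parts and Grönwall's inequality to this equation and to its variational equation. They show that the period maps converge in $C^1$ to that of the original forcing, uniformly in $u$.

Start from $U=\mathbb R\,\Omega w$ and adjoin vectors $Q(a)$ one at a time. By polarization the process ends at a subalgebra, which is $\mathcal C$ for almost every $w$ by Lemma 4. Finitely many approximations therefore reduce the forcing to $b+\Omega w\,c(t)$. A change of $c$ that is small in $L^1$ makes it smooth and periodic.

*The circuit.* Let $(\eta^*,i^*,V^*)$ be the fold and $\xi=\eta-\eta^*$. Rescale time and $\eta$ so that $\partial_\eta f=-1$ and $\partial_if=1$ there. Solving the device law for the current gives

$$i=i^*+\xi+\dot\xi+O(\xi^2+\dot\xi^2),\qquad V=V^*-a\xi^2+O(\xi^3)+\dot\xi\,[R+O(|\xi|+|\dot\xi|)],$$

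with $R>0$ and $a\ne0$. In the network put $\xi=\kappa(Y+Z)$ with $Y\in\mathcal C$ and $Z\perp\mathcal C$, and put $s=V^*\mathbf 1+\kappa^2\phi(\kappa t)$. Primes denote derivatives in $\theta=\kappa t$.

Since $\mathbf 1\in\mathcal C$, we may divide the current law by $\kappa$ and the voltage law by $\kappa^2$. The resulting equations for the unknowns $\kappa Z'$ and $Y'$ are smooth at $\kappa=0$, where they are triangular and nondegenerate. On compact sets the implicit function theorem gives

$$\kappa Z'=-Z+\kappa G_1,\qquad RY'=aQ(Y)+\Omega\phi+G_2.$$

Here $G_1$ and $G_2$ are smooth in $(Y,Z,\phi,\kappa)$, and $G_2=0$ when $Z=0$ and $\kappa=0$.

While $Y$ and its derivatives with respect to the initial data stay bounded, $Z$ and its derivatives are $O(e^{-\theta/\kappa}+\kappa)$. So $G_2$ contributes $O(\kappa)$ after integration, both to the equation for $Y$ and to its variational equation. By Grönwall's inequality the period map converges in $C^1$, as $\kappa\to0$, to the map that sends $Z$ to zero and evolves $Y$ by $RY'=aQ(Y)+\Omega\phi$. Rescaling $Y$ and $\phi$ turns this into (8). Any change of sign only replaces $x$ by $-x$. Taking $\kappa$ small proves the claim for general devices.

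The model (2) has a fold at $\eta^*=i^*=1/(2\chi)<1$, and it leaves $Z=0$ invariant. This gives the first claim. ∎

### VI. Tracking for All Time

**Lemma 5.** *Let $x(t)$, $t\ge0$, solve (1) for an admissible input. In some Euclidean norm, suppose that $\dot x$ is $D$-Lipschitz. Suppose also that, within distance $r$ of the trajectory, $F$ is contracting at rate $\mu$, $\|DF\|\le D$, and (4) holds. If*

$$\varrho+hD^2\le\mu/2,\qquad\varrho+hD\le\mu r/2,$$

*then the $k$th period maps the $r$-ball about $x(kh)$ into the $r$-ball about $x((k+1)h)$, with Lipschitz constant at most $1-h\mu/2$.*

*Proof.* Shifts of $u$ are admissible, so (4) applies in every period. We have $\|I+hDF\|^2\le1-2h\mu+h^2D^2$, which with (4) gives the Lipschitz constant. The image of $x(kh)$ lies within $h(\varrho+hD)\le h\mu r/2$ of $x((k+1)h)$. ∎

*Proof of Theorem 3.* Pad the reservoir to dimension $d$ with coordinates obeying $\dot x=-x$. By contraction, the trajectories from $0$ lie in one ball for all admissible inputs. Apply Lemma 5, choosing first $r$ and then $\varrho$ small.

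It remains to allow initial errors $z\perp\mathcal C$. In the model (2) they decay as $e^{-t}$ and change the $k$th period map by $O(|z|e^{-kT_c})$ in $C^1$. For small $z$, tracking and exponential convergence therefore persist. For general devices, the proof of Lemma 5 applies directly to the variables $(x,z)$, with balls centered at $(x(kh),0)$. ∎

### VII. Total Memory

*Proof of Theorem 4.* We emulate a resonator bank followed by multipliers, following the architecture of [3,5]. Constants may depend on $n$, $\epsilon$ and $\chi$.

*Linear recall.* Fix $a\in(0,1]$ and $\ell\ge4$. Put $\gamma=1/T$, $P=\ell T$ and $J=\lceil P/a^2\rceil$. Let $\mathcal K\ge0$ be the Fejér kernel of degree $J$ and period $P$, with unit mass per period. For $|s|\le P/2$ it satisfies $\mathcal K(s)\le P/(4Js^2)$, so its mass outside $[-a,a]$ in that period is at most $a/2$. For $0\le\tau\le T$,

$$\int_0^\infty e^{-\gamma(s-\tau-a)}\mathcal K(s-\tau-a)\,u(t-s)\,ds=u(t-\tau)+O(a+e^{-\ell/2}),$$

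with an absolute constant. The central peak contributes $u(t-\tau)+O(a)$, the rest of its period contributes $O(a)$, and later periods contribute $O(e^{-\ell/2})$.

The left side is a linear combination, with bounded coefficients, of the $O(T)$ functions

$$\gamma\int_0^\infty e^{(-\gamma+\mathrm i\omega)s}u(t-s)\,ds,\qquad\omega=2\pi l/P,\quad|l|\le J.$$

These frequencies are bounded independently of $T$. Choose $a$ small and $\ell$ large. Then every target is within $\epsilon/2$ of a linear combination, with bounded coefficients, of $O(T^n)$ monomials in the real and imaginary parts of these functions. The monomials do not depend on the target.

*Modules.* For each monomial use the system

$$\dot\zeta_l=(-\gamma+\mathrm i\omega_l)\zeta_l+\gamma u\quad(1\le l\le n),\qquad\dot y=\Lambda(\xi_1\cdots\xi_m-y),\tag{9}$$

where $1\le m\le n$ and each $\xi_l$ is $\operatorname{Re}\zeta_l$ or $\operatorname{Im}\zeta_l$. Starting from rest, we have $|\zeta_l|\le1$, $|y|\le1$ and $|y-\xi_1\cdots\xi_m|=O(1/\Lambda)$. The $\zeta_l$ converge to the functions above. Take $\Lambda$ to be a large multiple of $T^n$. It then suffices to track each $y$ to within a small multiple of $T^{-n}$.

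Rescale time by $\Lambda$, put $\mu=\gamma/\Lambda$, and regard $\mu u(\cdot/\Lambda)$ as the input, which is admissible. The systems (9) now form a bounded family of polynomial fields of degree at most $n$, with a common $B$. Use the norm

$$\|\cdot\|^2=\sum_l|\zeta_l|^2+c_n\mu y^2,$$

with $c_n>0$ small. On the set $|\zeta_l|,|y|\le2$, Young's inequality shows that they are contracting at rate $\mu/2$, and we may take $D=O(1)$.

For (i), emulate the direct sum of the modules, padded to dimension $d$, and apply Lemma 5.

For (ii), fix a graph satisfying (b) and (c) with $d\ge2n+1$, and use one copy per module. By Section IV the copies share one period and one step $h=\delta^n$, and have accuracy $O(\delta)$. In the weighted norm the accuracy is $O(\delta/\sqrt\mu)$. We need Lemma 5 with $r$ a small multiple of $\sqrt\mu\,T^{-n}$. Its conditions hold when $\delta$ is a small multiple of $\mu^2T^{-n}$, which is of order $T^{-3n-2}$. The readout weights, including the constant term, are $O(T^n/\delta)$. There are $\Lambda/h$ periods per unit of input time. Both quantities are polynomial in $T$. ∎

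### VIII. Strange Attractors

*Proof of Theorem 5.* An orientation-preserving embedding of a planar disc into itself can have a hyperbolic Plykin attractor, and hyperbolic attractors persist under $C^1$-small perturbations [23]. Such an embedding is isotopic to the inclusion, so it is the time-one map of a smooth time-dependent field. Add contracting directions to reach dimension $d$. Approximate the result in $C^1$, on a ball containing the trajectories in its interior, by a bounded family $F_t$ of polynomials of fixed degree, continuous in $t$.

Take $u=0$, and choose $\delta$ so that $1/h$ is an integer. By Section IV, the drives for $F_0,F_h,\dots,F_{1-h}$ share their period and coordinates and have accuracy $O(\delta)$. They also join smoothly. Their concatenation performs Euler's scheme for $F_t$, so its period map converges in $C^1$ to the time-one map as $\delta\to0$. The attractor therefore persists on the invariant plane $\eta^0+\mathcal C$, and this plane attracts exponentially. ∎
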